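# Misspecified Log-Linear Conditional Models: Singular Best Approximations and the Limits of Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

Let $\mathbf X$ and $\mathbf Y$ range over $[0,1]^M$ and $[0,1]^N$, with a joint density that is bounded away from zero and has Hölder smoothness $p$. Let $\varphi^*$ be the best approximation to the log conditional density in a hierarchical model whose terms involving $\mathbf y$ have at most $d$ variables. Stone (1991) estimated $\varphi^*$ at the rate $n^{-p/(2p+d)}$, assuming that $p>d/2$ and that $\varphi^*$ itself is bounded and has smooth components. We show that no finite smoothness of the density ensures, for all hierarchical models, either this regularity or this rate. For every $p$ there is a model in which $\varphi^*$ can be unbounded. For every $p$ and $\delta>0$ there is a model in which the minimax $L_1$ rate for $\varphi^*$ is no faster than $n^{-\delta p/(2p+M+N)}$, an arbitrarily small power of the rate for the saturated model. On the other hand, in every model with $M\le d$, $\exp\varphi^*$ can be estimated in Hellinger distance with one half of Stone's exponent, up to a logarithm, and no larger fraction is valid for all such models. The models in the counterexamples are specially constructed, depend on $p$, and have $d>2p$.

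*AMS subject classifications.* Primary 62G07; secondary 62G20, 62B10.

*Key words and phrases.* Log-linear model, misspecification, information projection, overlapping marginals, minimax rate.

## 1. Introduction

Consider two covariates and one response, and let $\varphi(y\mid x_1,x_2)$ be the log conditional density. A simple unsaturated log-linear model consists of the log conditional densities of the form
$$
h_0(x_1,x_2)+h_1(y,x_1)+h_2(y,x_2).
$$
The true function $\varphi$ will rarely have this form exactly. A likelihood method then aims at the member $\varphi^*$ of the model that is closest to the truth in Kullback–Leibler divergence. The same holds with any number of variables and any hierarchical choice of interactions.

The dimensionality reduction principle of Stone (1985, 1986) asserts that the difficulty of estimating such an approximation is governed by the largest number $d$ of variables in one term. Stone (1991) verified it for log-spline conditional models. His Condition 1 says that the logarithm of the joint density is bounded. His Condition 2 says that $\varphi^*$ is bounded and that its components have smoothness $p$.

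These conditions differ in kind. The first concerns the distribution of the data. The second concerns the solution of a system of nonlinear integral equations, and it changes whenever the model does. One would like to assume only that the true density is smooth and conclude that all its low-order approximations can be estimated at the corresponding low-dimensional rates. At the very least, one would expect an approximation to be no harder to estimate than the function it approximates.

The purpose of this paper is to show that both expectations are false in general, and to determine how much of the principle survives. We construct positive densities of any prescribed finite smoothness whose best approximations, in suitable models with $d>2p$, are unbounded. The same construction gives models in which $\varphi^*$ is far harder to estimate than $\varphi$. What survives, in all models with $M\le d$, is one half of the exponent in Hellinger distance.

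## 2. Statement of Results

Index the coordinates of $(\mathbf X,\mathbf Y)$ by $1,\dots,M+N$. A *model* is a collection $\mathscr S_0$ of subsets of $\{1,\dots,M+N\}$ that is closed under taking subsets and has $\{1,\dots,M\}$ as a member. Let $d\ge1$ be the largest size of a member that contains a response index, and set $\bar d=\max(d,M)$.

Let $f$ denote the joint density and $f_{\mathbf X}$ the density of $\mathbf X$. Let $\mathscr H_0$ consist of the sums $h=\sum_{s\in\mathscr S_0}h^{(s)}$, with $h^{(s)}$ a measurable function of the variables in $s$, for which $c(\mathbf x;h)=\log\int e^{h}\,d\mathbf y$ is finite almost everywhere. Set
$$
\Lambda(h)=\int [h-c(\cdot\,;h)]\,f .
$$
When $\log f$ is bounded, $\Lambda$ has a maximizer $h^*$ in $\mathscr H_0$, and $\varphi^*=h^*-c(\cdot\,;h^*)$ is essentially unique [Theorem 1 of Stone (1991); see also Lemma 1 below]. Set $f^*=\exp\varphi^*$.

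Given $p>0$, let $\|g\|_{(p)}$ be the Hölder norm: the sum of the supremum norms of the derivatives of order at most $\lceil p\rceil-1$ and of the Hölder constants, with exponent $p-\lceil p\rceil+1$, of the derivatives of that order. Set
$$
\mathscr F(p,B)=\{\text{densities } f \text{ on } [0,1]^{M+N}:\ f\ge 1/B,\ \|f\|_{(p)}\le B\},\qquad B\ge1 .
$$
Every member of this class satisfies Stone's Condition 1. Write $\|\cdot\|_1$ for the Lebesgue $L_1$ norm, and define the Hellinger distance between conditional densities by
$$
\rho^2(f_1,f_2)=\iint\Big(\sqrt{f_1(\mathbf y\mid \mathbf x)}-\sqrt{f_2(\mathbf y\mid \mathbf x)}\Big)^2f_{\mathbf X}(\mathbf x)\,d\mathbf y\,d\mathbf x .
$$
Estimates are based on a random sample of size $n\ge2$ from $f$. They may depend on the model, $p$ and $B$.

**THEOREM 1.** *For every model and all $p>0$ and $B\ge1$, there are estimates $\hat f$ and a constant $C$ such that*
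$$
\sup_{f\in\mathscr F(p,B)}E\,\rho^2(\hat f,f^*)\le C\Big(\frac{\log n}{n}\Big)^{p/(2p+\bar d)} .
$$

The left side involves the squared distance. Thus, when $M\le d$, the exponent for $\rho$ is half that in Stone's theorem. Nothing is assumed about $\varphi^*$, and the next result shows that it may be singular.

**THEOREM 2.** *For every $p>0$ there are a model with $M=1$ and $d=24\lceil p\rceil+14$, a number $B$, and a density $f\in\mathscr F(p,B)$ such that $\varphi^*$ is square integrable but essentially unbounded both above and below.*

The singularity has consequences for every method of estimation.

**THEOREM 3.** *Let $p>0$ and $0<\delta<1$. There are a model with $M<d\le\delta(M+N)$ and a number $B$ such that, for $n$ sufficiently large,*
$$
\inf_{\hat\varphi}\ \sup_{f\in\mathscr F(p,B)}P\Big(\|\hat\varphi-\varphi^*\|_1\ge n^{-\delta p/(2p+M+N)}\Big)\ge\frac14 \tag{1}
$$
*and*
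$$
\inf_{\hat f}\ \sup_{f\in\mathscr F(p,B)}P\Big(\rho(\hat f,f^*)\ge n^{-(1/2+\delta)p/(2p+d)}\Big)\ge\frac14 . \tag{2}
$$
*The infima extend over all estimates.*

Observe that (1) holds a fortiori for the $L_2$ norm. Over the same class, the logarithm of a truncated standard density estimate yields an estimate of $\varphi$ itself with $L_2$ rate $n^{-p/(2p+M+N)}$. Theorems 1 and 3 together give the following.

**COROLLARY 1.** *Fix $p>0$. Consider the numbers $\kappa$ such that, in every model with $M\le d$ and for every $B$, some estimate satisfies $\rho(\hat f,f^*)=O_P(n^{-\kappa p/(2p+d)})$ uniformly over $\mathscr F(p,B)$. The supremum of these numbers is $1/2$.*

The models in Theorems 2 and 3 are particular hierarchical collections, not the collection of all sets of size at most $d$, and they have $d>2p$. We do not settle whether an infinitely differentiable density can have a singular best approximation, or whether smoothness $p>d/2$ of the density implies Condition 2. The estimate in Theorem 1 is not proposed for computation.

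Stone (1994) and Huang (2001) extended the theory to many other likelihoods, again placing the regularity assumptions on the best approximation. The joint density $f_{\mathbf X}f^*$ is an $I$-projection in the sense of Csiszár (1975): it has maximum entropy subject to prescribed marginals. For marginals that do not overlap, Carlier and Laborde (2020) proved that the corresponding equations, with a bounded kernel, are well posed in $L_\infty$ and depend smoothly on the data.

For overlapping marginals, Gladkov, Kolesnikov and Zimin (2020) studied the transport problem without entropy. They obtained integrable dual solutions under an assumption like Condition 1. For three pairwise product marginals they proved boundedness when the cost is bounded and continuous, and they gave a discontinuous example. Eckstein and Lakhal (2025) proved exponential convergence of general iterative proportional fitting under hypotheses that include boundedness of the limiting log-density. By Theorem 2, that hypothesis does not follow from finite smoothness and positivity of the density being fitted.

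Section 3 uses classical arguments for information projections. The main work is in Section 4. Its scheme of successive corrections at rapidly increasing frequencies is borrowed in spirit from Nash (1954).

## 3. Proof of Theorem 1

Let $\mathscr T$ be a hierarchical collection of sets of coordinates of a unit cube. Call its members *faces*, and call a function of the variables in one face a *face function*. For integrable $g$, let the *marginal* $g_s$ be the integral of $g$ over the variables outside $s$. Set
$$
\Pi_sg=\sum_{s'\subset s}(-1)^{\#(s\setminus s')}g_{s'},\qquad \Pi g=\sum_{s\in\mathscr T}\Pi_sg .
$$
The functions $\Pi_sg$ are the ANOVA components of $g$ under Lebesgue measure. Thus $\Pi$ projects $L_1$ onto the space $\mathscr L$ of sums of integrable face functions, and $\Pi g$ has the same face marginals as $g$.

**LEMMA 1.** *Let $f$ be a density with $1/B\le f\le B$. There is a unique $g\in\mathscr L$ such that $e^g$ has the same face marginals as $f$, and $\|g\|_1$ is bounded in terms of $B$. Among all sums $h$ of measurable face functions with $\int e^h=1$, $g$ is the essentially unique maximizer of $\int fh$.*

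PROOF. There is a constant $C_B$ such that $fv-e^v\le C_B-|v|/B$ for all real $v$. Hence a maximizing sequence for $\int(fg-e^g)$ over $\mathscr L$ is bounded in $L_1$, and so are its ANOVA components. By the theorem of Komlós (1967), there is a subsequence along which the Cesàro means of each component converge almost everywhere to an integrable limit. By concavity the means still form a maximizing sequence, and by Fatou's lemma their limit $g\in\mathscr L$ is a maximizer. Comparison with the zero function gives $\|g\|_1\le B(C_B+1)$. Differentiation in the direction of a bounded face function shows that $e^g$ and $f$ have the same face marginals.

Now let $g\in\mathscr L$ be any function with this last property. Let $h$ be as in the statement, with $\int fh>-\infty$. Then $h$ is integrable. If $s$ is not a face, the mixed difference of $h$ in all the variables of $s$ vanishes, and integration gives $\Pi_sh=0$. So $h\in\mathscr L$. Since the face marginals of $f$ and $e^g$ are equal and bounded,
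$$
\int f(g-h)=\int e^g(g-h)\ge0,
$$
with equality only if $h=g$ almost everywhere. This proves the last assertion and also uniqueness. □

We call $f^\dagger=e^g$ the *projection* of $f$. When $\mathscr T=\mathscr S_0$, the $\mathbf x$-marginal of $f^\dagger$ is $f_{\mathbf X}$. Applying the lemma to $h-c(\cdot\,;h)+\log f_{\mathbf X}$, $h\in\mathscr H_0$, we see that $f^\dagger=f_{\mathbf X}f^*$.

**LEMMA 2.** *Let $f$ and $\tilde f$ be densities between $1/B$ and $B$, with projections $e^g$ and $e^{\tilde g}$. Then, with $C$ depending only on $B$ and $\mathscr T$,*
$$
\int\big(e^{\tilde g/2}-e^{g/2}\big)^2\le\int(\tilde f-f)(\tilde g-g)\le C\max_{s\in\mathscr T}\|\tilde f_s-f_s\|_\infty . \tag{3}
$$

PROOF. The middle term equals $\int(e^{\tilde g}-e^g)(\tilde g-g)$, whose integrand dominates that on the left. It also equals $\sum_{s\in\mathscr T}\int(\tilde f_s-f_s)\Pi_s(\tilde g-g)$, and the $L_1$ norms of the components are bounded by Lemma 1. □

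To prove Theorem 1, let $J$ be of order $(n/\log n)^{1/(2p+\bar d)}$. Estimate each $f_s$, $s\in\mathscr S_0$, by the orthogonal series estimate $\check f_s$ based on piecewise polynomials of degree $\lceil p\rceil-1$ on cubes of side $1/J$. Its bias is uniformly $O(J^{-p})$. By Bernstein's inequality and a union bound, its expected uniform deviation from its mean is $O(\sqrt{J^{\bar d}\log n/n})$.

From a countable uniformly dense subset of $\mathscr F(p,B)$, choose $\tilde f$ to minimize $\max_s\|\tilde f_s-\check f_s\|_\infty$ to within $1/n$. Then $E\max_s\|\tilde f_s-f_s\|_\infty=O(J^{-p})$. Set $\hat f=\tilde f^\dagger/\tilde f_{\mathbf X}$. Since marginalization does not increase Hellinger distance, the triangle inequality gives
$$
\rho^2(\hat f,f^*)\le4\int\Big(\sqrt{\tilde f^\dagger}-\sqrt{f^\dagger}\Big)^2 .
$$
Theorem 1 now follows from (3). □

## 4. Proof of Theorem 2

The construction involves only the responses. All functions will be periodic, so we regard each variable as ranging over $\mathbb T=\mathbb R/\mathbb Z$ and write $|\cdot|$ for the distance to zero.

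Set $q=\lceil p\rceil$ and $m=12q+6$, and let $r\ge m$ be an integer. (Theorem 2 uses $r=m$; Theorem 3 uses a large $r$.) Set
$$
t=m+r,\qquad \theta=\frac1{2t-1},\qquad K=\frac8\theta,\qquad D=K(mK+2r)+1,
$$
$$
\Omega=\frac{4D+t}{\theta},\qquad R=4t(\Omega+r).
$$
Let $1/w_0$ be a large integer, and set $w_{k+1}=w_k^2$ and $\lambda_k=\log(1/w_k)$. Constants $C$, and those in $O(\cdot)$, do not depend on $k$ or $w_0$ unless otherwise stated. Throughout, $w_0$ is taken sufficiently small.

*The model.* A *group* consists of $m+2r$ variables
$$
\xi=(a,b,b')\in\mathbb T^m\times\mathbb T^r\times\mathbb T^r .
$$
Its $t$ *blocks* are the singletons $\{a_l\}$ and the pairs $\{b_l,b_l'\}$. A *transversal* consists of all the variables $a_l$ and one variable from each pair.

There are three *layers* of $K$ groups each, and "layer $k$" means layer $k$ modulo 3. Let $y$ denote the variables of the three layers. There are also variables $\tau_{il}$, $i\le K$, $l\le R$. The faces of $\mathscr T$ are the subsets of the following sets:

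(i) a transversal of any group, together with any block of any group in the next layer;

(ii) $\tau_{il}$ together with any block of the $i$th group in layer 0.

The largest face has $m+r+2$ variables. A face is *$k$-thin* if its intersection with layer $k$ is contained in one block.

The idea is as follows. At stage $k$, when $a$ lies in a small cell, the density forces $b$ to be close to $b'$ and gives weight $e^{-L_k}$ to the rest of the cell. No face detects this. The model then contains functions $V$ that nearly vanish wherever there is appreciable mass. Multiplying the density by $\exp(VH)$, with $H$ a function of the next layer, has almost no effect until $H$ exceeds $L_k$. We arrange for this to happen only in a still smaller cell of the next layer, where it creates a deeper copy of the same structure. Rapid oscillation allows the three layers to be reused indefinitely.

*The ingredients.* Let
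$$
Q_k=\{a:\max_l|a_l|<2w_k\},\qquad Q_k^0=\{a:\max_l|a_l|\le w_k\}.
$$
At stage $k$, call $\xi$ *active* if $a\in Q_k$ and $\max_l|b_l-b_l'|<2w_k$. Call it *exceptional* if $a\in Q_k^0$ and it is not active.

Fix a smooth even function $\beta:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Set
$$
\sigma_k(\xi)=\sum_{l\le m}\beta(|a_l|/w_k)+\sum_{l\le r}\beta(|b_l-b_l'|/w_k).
$$
Then $0\le\sigma_k\le t$, and $\sigma_k\le t-1$ at inactive points.

Fix a smooth $\zeta:\mathbb T\to[0,1]$ that equals 0 on one interval and 1 on another. Fix smooth functions $\chi_1,\dots,\chi_K:\mathbb R^m\to[0,1]$ that are translates of one another, have disjoint supports in $(-1,1)^m$, and each equal 1 on a ball. Representing $a$ in $[-1/2,1/2)^m$, set
$$
V_{kj}(\xi)=\chi_j(a/w_k)\prod_{l\le r}[\zeta(b_l)-\zeta(b_l')].
$$
Then $|V_{kj}|\le1$, $\int V_{kj}=0$, and $V_{kj}=1$ on a set of measure at least $w_k^m/C$. Moreover,
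$$
|V_{kj}(\xi)|\le Cw_k^r\quad\text{unless $\xi$ is exceptional.} \tag{4}
$$

To start the recursion, set $\omega=\lambda_0/(2t)$ and $\chi_0(\tau)=\beta(e^{(t-1/2)\omega}|\tau|)$, and define
$$
A_0(\xi)=\int e^{\omega\chi_0(\tau)\sigma_0(\xi)}d\tau,\qquad Z_0(a)=\iint A_0^R\,db\,db',\qquad \pi_0=A_0^R/Z_0 .
$$
For $k\ge0$, set $L_k=\log Z_k(0)$ and $H_{k+1}=L_k\sigma_{k+1}/(t-\frac12)$, and define
$$
A_{k+1}(\eta)=1+e^{-L_k}\int\big[e^{V_{k1}(\xi)H_{k+1}(\eta)}-1\big]d\xi,
$$
$$
Z_{k+1}(a)=\iint A_{k+1}^K\,db\,db',\qquad \pi_{k+1}=A_{k+1}^K/Z_{k+1}.
$$
Here $V_{k1}$ could be replaced by any $V_{kj}$. We also write $Z_k(\xi)$ for $Z_k(a)$. Finally, set
$$
\delta_0=e^{-\omega/2}=w_0^{1/(4t)},\qquad \delta_{k+1}=w_k^{m-2}.
$$

**LEMMA 3.** *For $k\ge0$ the following hold.*

(a) *$1\le Z_k\le e^{L_k}$, with equality on the right on $Q_k^0$. Under the density $\pi_k$, each transversal is uniformly distributed. Also $\pi_k\le w_k^{-r}$, and the conditional density of each pair given $a$ is at most $1/w_k$.*

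(b) *At inactive points, $1\le A_0\le1+4\delta_0$ and $1\le A_{k+1}\le1+e^{-\theta L_k}$. Everywhere,*
$$
\max\big(1,e^{H_{k+1}-L_k}\big)\le Cw_k^{-m}A_{k+1}. \tag{5}
$$

(c) *$\Omega\lambda_k\le L_k\le1/w_k$. In particular, $e^{-\theta L_k}\le w_k^{4D+t}$.*

PROOF. Since $\int V_{k1}=0$, the convex function $H\mapsto\int(e^{V_{k1}H}-1)$ is nonnegative and nondecreasing on $[0,\infty)$. So every $A_k$, including $A_0$, is at least 1 and is a nondecreasing function of $\sigma_k$. This gives the assertions about $Z_k$. The density $\pi_k$ depends only on $(a,b-b')$, so its transversals are uniform. In each difference $b_l-b_l'$ it is maximal throughout an interval of length $2w_k$, which gives the two density bounds.

The support of $\chi_0$ has length at most $4e^{-(t-1/2)\omega}$, which gives the bound on $A_0$. Next,
$$
C^{-1}w_k^me^{H_{k+1}-L_k}\le A_{k+1}\le1+e^{H_{k+1}-L_k}.
$$
At inactive points $H_{k+1}-L_k\le-\theta L_k$, so (b) follows.

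Where $\sigma_0=t$, we have $2e^{\omega/2}\le A_0\le5e^{\omega/2}$. Hence
$$
\Omega\lambda_0=R\omega/2-r\lambda_0\le L_0\le R\lambda_0 .
$$
Where $\sigma_{k+1}=t$, we have $H_{k+1}-L_k=\theta L_k$. Thus, if $L_k\ge\Omega\lambda_k$,
$$
KL_k\ge L_{k+1}\ge K[\theta L_k-(m+1)\lambda_k]-2r\lambda_k\ge8L_k-D\lambda_k\ge\Omega\lambda_{k+1}.
$$
Finally, $L_k\le RK^k\lambda_0\le\exp(2^k\lambda_0)$. □

For a layer value $\boldsymbol\xi=(\xi_1,\dots,\xi_K)$, let $\nu_k(\boldsymbol\xi)$ be the number of groups that are exceptional at stage $k$. Let $I_k(\boldsymbol\xi)$ be the indicator that some group has $a\in Q_k$, and set $P_k(\boldsymbol\xi)=\prod_i\pi_k(\xi_i)$. By Lemma 3(a),
$$
(P_kI_k)_s\le Cw_k^{m-1}\quad\text{if $s$ is contained in one block.} \tag{6}
$$

*The densities.* From now on, $\boldsymbol\xi$ is a value of layer $k$ classified at stage $k$, and $\boldsymbol\eta$ is a value of layer $k+1$ classified at stage $k+1$. Set
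$$
W_{k+1}(\boldsymbol\xi,\boldsymbol\eta)=\exp\Big(\sum_{i,j}V_{kj}(\xi_i)H_{k+1}(\eta_j)\Big)\Big/\prod_jZ_{k+1}(\eta_j).
$$
Let $y_{[k]}$ be the vector of variables in layer $k$, multiplied by the integer $1/w_k$ modulo 1. Define
$$
G_0(y,\boldsymbol\xi)=P_0(\boldsymbol\xi),\qquad F_k(y)=G_k(y,y_{[k]}),\qquad G_{k+1}(y,\boldsymbol\eta)=F_k(y)W_{k+1}(y_{[k]},\boldsymbol\eta).
$$
Thus $G_k$ is $F_k$ with its most rapidly oscillating argument treated as an independent variable. Expanding the product in $V_{kj}$ shows that $\log(F_{k+1}/F_k)$ is a sum of face functions.

We compare these functions with idealized versions. Let $\bar Z_k$ equal $Z_k$ on $Q_k$ and 1 elsewhere. Define $\bar W_{k+1}$ like $W_{k+1}$, but with $\bar Z_{k+1}$ in the denominator and with the sum restricted to exceptional $\xi_i$ and active $\eta_j$. Set
$$
\bar G_0=\prod_{\xi_i\text{ active}}A_0^R(\xi_i)\Big/\prod_i\bar Z_0(\xi_i),\qquad \bar G_{k+1}=F_k(y)\,\bar W_{k+1}(y_{[k]},\boldsymbol\eta).
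$$
The essential property is that
$$
\bar G_k\text{ depends on an inactive group }\xi_i\text{ only through the factor }1/\bar Z_k(\xi_i). \tag{7}
$$

**LEMMA 4.** *Write $W=W_{k+1}$ and $\bar W=\bar W_{k+1}$. For $k\ge0$,*
$$
\max(G_k,\bar G_k)\le w_k^{-D}e^{-L_k\nu_k},\qquad G_kW\le w_k^{-2D}, \tag{8}
$$
$$
|G_k-\bar G_k|\le C\delta_k(\bar G_k+1),\qquad |G_kW-\bar G_k\bar W|\le C\delta_k(\bar G_k\bar W+1). \tag{9}
$$

PROOF. For each $i$ there is at most one $j$ with $V_{kj}(\xi_i)\ne0$. Call it $j(i)$, and take $j(i)=1$ if there is none. By (4) and Lemma 3(c), the nonexceptional groups contribute $O(w_k^{r-1})$ to the exponent in $W$. Also $Z_{k+1}/\bar Z_{k+1}=1+O(e^{-\theta L_k})$. Therefore
$$
e^{-L_k\nu_k(\boldsymbol\xi)}\max(W,\bar W)\le C\prod_{\xi_i\text{ exceptional}}e^{H_{k+1}(\eta_{j(i)})-L_k}\Big/\prod_jZ_{k+1}(\eta_j). \tag{10}
$$
By (5) and Lemma 3(a), the quantity $\max(1,e^{H_{k+1}(\eta_j)-L_k})^K/Z_{k+1}(\eta_j)$ is at most $Cw_k^{-mK-2r}$. It equals $e^{-L_{k+1}}$ if $\eta_j$ is exceptional. Hence
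$$
e^{-L_k\nu_k(\boldsymbol\xi)}\max(W,\bar W)\le w_k^{-D}e^{-L_{k+1}\nu_{k+1}(\boldsymbol\eta)}. \tag{11}
$$
The first bound in (8) holds for $k=0$ by Lemma 3. Since $w_k^{-2D}=w_{k+1}^{-D}$, both bounds follow for all $k$ from (11).

If $\eta_{j(i)}$ is inactive for some exceptional $\xi_i$, then (10) gives (11) with an extra factor $e^{-\theta L_k}$ on the right. Otherwise $W/\bar W=1+O(w_k^{r-1})$. In either case,
$$
|W-\bar W|\le C\delta_{k+1}\big[\bar W+w_k^{3D}e^{L_k\nu_k(\boldsymbol\xi)-L_{k+1}\nu_{k+1}(\boldsymbol\eta)}\big]. \tag{12}
$$
Applying (12) and (8) at stage $k-1$, we get
$$
|G_k-\bar G_k|\le C\delta_k\big[\bar G_k+w_k^De^{-L_k\nu_k}\big],\qquad k\ge1 .
$$
This also holds for $k=0$, because $G_0/\bar G_0=1+O(\delta_0)$. It implies the first bound in (9). Together with (11), it gives $|G_k-\bar G_k|W\le C\delta_k(\bar G_kW+1)$. By (8) and (12), $\bar G_k|W-\bar W|\le C\delta_k(\bar G_k\bar W+1)$. These two inequalities give the second bound. □

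We next record bounds on derivatives. The function $A_{k+1}$ is a nonnegative combination of 1 and of functions $e^{vH_{k+1}}$ with $|v|\le1$. So its derivatives of order $e$ are at most $C_e(L_k/w_{k+1})^eA_{k+1}$, and the same relative bound holds for $Z_{k+1}$. For $A_0$ and $Z_0$ the corresponding factor is $(\omega/w_0)^e$. Since $L_j\le1/w_j$, each differentiation through the argument $y_{[j]}$ costs at most a factor of order $w_j^{-3}$. Consequently,
$$
\|F_k\|_{C^e}\le C_ew_k^{-D-3e}. \tag{13}
$$
Moreover, $F_{k-1}$ depends on layer $k$ only through the arguments $y_{[j]}$ with $j\le k-3$, and $w_{k-3}^{-3}\le w_k^{-1/2}$. Therefore, with $F_{-1}=1$,
$$
|\partial^eF_{k-1}/\partial y_v^e|\le C_ew_k^{-e/2}F_{k-1}\quad\text{for $v$ in layer $k$.} \tag{14}
$$

For a function $\Gamma(y,\boldsymbol\xi,\boldsymbol\eta)$, let $\Gamma_s$ be its integral over all coordinates of $y$, $\boldsymbol\xi$ and $\boldsymbol\eta$ whose index is not in $s$. Let a superscript $\circ$ denote the substitution $\boldsymbol\xi=y_{[k]}$.

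**LEMMA 5.** *Suppose $\Gamma$ is measurable, $|\Gamma|\le2w_k^{-2D}$, and $\Gamma/F_{k-1}(y)$ does not depend on the coordinates of $y$ in layer $k$. Then $\|(\Gamma^\circ)_s-(\Gamma_s)^\circ\|_\infty\le w_k^m$.*

PROOF. Write $w=w_k$. For a function $g$ on $\mathbb T^2$,
$$
\int g(v,v/w)\,dv=\int_0^1w\sum_{l=0}^{1/w-1}g\big(w(l+u),u\big)\,du .
$$
Expand $g$ in a Fourier series in its first argument. For $e\ge2$, the Riemann sum on the right then differs from $\int g(v,u)\,dv$ by at most $C_ew^e\|\partial_1^eg\|_\infty$. Apply this successively to the variables of layer $k$ outside $s$. By (14), the total error is at most $C_ew^{e/2-2D}$. Take $e=4D+2m+2$. □

The next lemma shows that the faces hardly register a new stage.

**LEMMA 6.** *For $k\ge0$ and every face $s$ among the variables $y$,*
$$
\|(F_k)_s-1\|_\infty\le C\delta_0,\qquad \|(F_{k+1}-F_k)_s\|_\infty\le C\delta_k . \tag{15}
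$$
*If $s$ is $(k+1)$-thin, then also*
$$
\big\|\,|F_{k+1}-F_k|_s\,\big\|_\infty\le C\delta_k . \tag{16}
$$

PROOF. Set $e_k=\max_s\|(G_k)_s-1\|_\infty$. We prove by induction that $e_k\le1$ and that
$$
(G_kI_k)_s\le C\delta_k\quad\text{for $k$-thin $s$.} \tag{17}
$$
The proof of (17) at stage $k+1$ will use only the hypothesis $e_k\le1$, so its constant does not grow. Lemma 3 and (6) give $e_0\le C\delta_0$ and (17) for $k=0$.

Assume both statements at stage $k$. By (9), $(\bar G_k)_s\le3$, and (17) holds for $\bar G_k$ with another constant. Write $\Gamma=\bar G_k\bar W$, $I=I_{k+1}(\boldsymbol\eta)$ and $A^{(j)}=A_{k+1}(\eta_j)$.

By (7), integration over an inactive group $\xi_i$ produces in $\bar G_k$ the factor
$$
\gamma_0=\int_{\text{inactive}}\bar Z_k^{-1}\in[1-(4w_k)^m,\,1].
$$
Because the $V_{kj}$ have disjoint supports, in $\Gamma$ it produces the factor
$$
\gamma(\boldsymbol\eta)=\gamma_0+\sum_{\eta_j\text{ active}}e^{-L_k}\int_{\text{exceptional}}\big[e^{V_{kj}(\xi)H_{k+1}(\eta_j)}-1\big]d\xi .
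$$
By (4), each summand equals $A^{(j)}-1+O(e^{-L_k})$. For inactive $\eta_j$ we have $A^{(j)}-1\le e^{-\theta L_k}$. Hence
$$
\gamma/\gamma_0=[1+O(w_k^m)]\Big[1+\sum_j(A^{(j)}-1)\Big]. \tag{18}
$$
The last bracket lies between $\max_jA^{(j)}$ and $\prod_jA^{(j)}$.

*Thin faces.* A face $s$ meets at most one group of layer $k$. Let $i_0$ be that group, or any group if there is none. Split the range of $\boldsymbol\xi$ according to which groups are active, and integrate out the inactive groups other than $i_0$. Relative to $\bar G_k$, each contributes at most $C\prod_jA^{(j)}$, by (18).

If $\xi_{i_0}$ is active, it contributes nothing to $\bar W$. If it is inactive, then by (5) its whole factor in $\Gamma$, including $1/\bar Z_k$, is at most $Cw_k^{-m}\prod_jA^{(j)}$. By (7), the remaining factors do not involve $\xi_{i_0}$. So in this case we may compare with $\bar G_k$ integrated over all inactive values of $\xi_{i_0}$, at the cost of a factor $1/\gamma_0\le2$.

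At most $K$ factors $\prod_jA^{(j)}$ arise in all, and $(\bar G_k)_s\le3$. Thus the integral of $\Gamma$ over the coordinates of $y$ and $\boldsymbol\xi$ outside $s$ is at most $Cw_k^{-m}P_{k+1}(\boldsymbol\eta)$. If $s$ is $(k+1)$-thin, (6) now gives
$$
(\Gamma I)_s\le Cw_k^{-m}w_{k+1}^{m-1}=C\delta_{k+1}.
$$
Also $I_s+(\bar G_kI)_s\le Cw_{k+1}^{m-1}$, and $\Gamma=\bar G_k$ wherever $I=0$. Using (9), we conclude that
$$
(G_kWI)_s\le C\delta_{k+1},\qquad |G_kW-G_k|_s\le C\delta_k . \tag{19}
$$

*The remaining faces.* Let $s$ be a maximal face among the variables $y$ that is not $(k+1)$-thin. It contains a transversal of a group $j_0$ of layer $k+1$, and it contains no variable of layer $k$.

Consider first the region where some $\xi_i$ is active. By (18), the $\boldsymbol\xi$-integral of $\Gamma$ over this region is at most $CP_{k+1}(\boldsymbol\eta)$ times that of $\bar G_k$. Since $(P_{k+1})_s=1$, (17) shows that the region contributes $O(\delta_k)$ to both $\Gamma_s$ and $(\bar G_k)_s$.

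Over the region where no $\xi_i$ is active, the $\boldsymbol\xi$-integral of $\Gamma$ equals that of $\bar G_k$ multiplied by
$$
\Xi(\boldsymbol\eta)=(\gamma/\gamma_0)^K\Big/\prod_j\bar Z_{k+1}(\eta_j).
$$
By (18), $\Xi\le(1+Cw_k^m)P_{k+1}$ everywhere. Also $\Xi\ge(1-Cw_k^m)\pi_{k+1}(\eta_{j_0})$ whenever all groups other than $j_0$ have $a\notin Q_{k+1}$. Since transversals are uniform under $\pi_{k+1}$, we get $\Xi_s=1+O(w_k^m)$.

Combining this with (9) and (19), we obtain
$$
\|(G_kW)_s-(G_k)_s\|_\infty\le C\delta_k \tag{20}
$$
for every maximal face, and hence for every face.

Since $G_{k+1}=(G_kW)^\circ$, Lemma 5 and (19) give (17) at stage $k+1$. Lemma 5 and (20) give $e_{k+1}\le e_k+C\delta_k$. As $\sum_k\delta_k=O(\delta_0)$, the induction closes, with $e_k\le C\delta_0$ for all $k$. Finally, (15) and (16) follow from this bound, (20) and (19) by applying Lemma 5 at stages $k$ and $k+1$. The size hypothesis of that lemma holds by (8). □

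The factors $A_0^R$ in $F_0$ are not face functions. The variables $\tau_{il}$ serve to remove them. Set $\psi(\tau\mid\xi)=e^{\omega\chi_0(\tau)\sigma_0(\xi)}/A_0(\xi)$, which is a density in $\tau$, and
$$
\tilde F_k(y,\boldsymbol\tau)=F_k(y)\prod_{i\le K}\prod_{l\le R}\psi(\tau_{il}\mid y_{[0],i}),
$$
where $y_{[0],i}$ is the $i$th group of $y_{[0]}$. The factors $A_0^R$ cancel, so $\log\tilde F_k\in\mathscr L$. Set
$$
\mu_k=\int F_k=1+O(\delta_0),\qquad f_k=\Pi\tilde F_k/\mu_k .
$$

**LEMMA 7.** *For a sufficiently small fixed $w_0$, the functions $f_k$ are densities, $f_k\ge1/4$, and the sequence $f_k$ converges in $C^q$. Moreover, $f_k^\dagger=\tilde F_k/\mu_k$.*

PROOF. Collecting the ANOVA components that involve each variable $\tau=\tau_{il}$, we get
$$
\Pi\tilde F_k=\Pi F_k+\sum_\tau\Big\{\sum_s\big[(\tilde F_k)_{\{\tau\}\cup s}-(F_k)_s\big]-(t-1)\big[(\tilde F_k)_{\{\tau\}}-\mu_k\big]\Big\}, \tag{21}
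$$
where $s$ ranges over the $t$ blocks attached to $\tau$. By (15), $\Pi F_k=1+O(\delta_0)$.

We have $\psi\ge1-4\delta_0$ wherever $I_0(y_{[0]})=0$. A block is thin at every stage, so (6) and (16) show that the block marginals of $F_k(y)I_0(y_{[0]})$ are $O(\delta_0)$. Hence each bracket of the first kind in (21) is at least $-C\delta_0$.

Next, $\psi\le e^{t\omega}=w_0^{-1/2}$, and $\psi=1$ wherever $\sigma_0=0$. By (15), the $F_k$-mass of $\{\sigma_0(y_{[0],i})>0\}$ is $O(w_0)$. Hence each bracket of the second kind is at most $Cw_0^{1/2}$. Thus $\Pi\tilde F_k\ge1-C\delta_0$, so $f_k\ge1/4$. Lemma 1 now identifies $f_k^\dagger$.

Fix $w_0$, and allow constants to depend on it. Let $\Delta$ be any face marginal of $\tilde F_{k+1}-\tilde F_k$, $k\ge1$. Then
$$
\|\Delta\|_\infty\le C\delta_k=Cw_k^{6q+2}.
$$
This follows from (15) for faces without a variable $\tau$, and from (16) and the boundedness of $\psi$ for the others. By (13), $\|\Delta\|_{C^e}\le C_ew_k^{-2D-6e}$. The interpolation inequality on the torus,
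$$
\|\Delta\|_{C^q}\le C_e\|\Delta\|_\infty^{1-q/e}\|\Delta\|_{C^e}^{q/e},
$$
gives $\|\Delta\|_{C^q}\le Cw_k$ when $e$ is large. These bounds are summable, and $\Pi\tilde F_k$ is a fixed linear combination of face marginals. □

We now complete the proof of Theorem 2. Let $f_\infty=\lim f_k$. The face functions in the exponent of $W_{k+1}$ are $O(L_k)$ and are supported on sets of measure $O(w_k^m)$. The function $\log Z_{k+1}$ is at most $L_{k+1}$ on $Q_{k+1}$ and is $O(e^{-\theta L_k})$ elsewhere. By Lemma 3(c), all these terms have summable $L_2$ norms.

Hence $\log\tilde F_k$ converges in $L_2$ and almost everywhere to a function $\log\tilde F_\infty\in\mathscr L$. Let $F_\infty=\lim F_k$. By (16) with $s=\emptyset$, both $F_k$ and $\tilde F_k$ converge in $L_1$. So the face marginals converge, and Lemma 1 shows that $f_\infty^\dagger$ is a constant multiple of $\tilde F_\infty$.

Since $\log\psi$ is bounded, it remains to show that $\log F_\infty$ is unbounded on both sides. Let $O_k$ be the set on which the first group of $y_{[k]}$ has $a\in Q_k^0$. It has measure $(2w_k)^m$. It is determined by a face that is both $(k+1)$-thin and $(k+2)$-thin. By (16),
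$$
\int_{O_k}|F_\infty-F_k|\le C(\delta_k+\delta_{k+1})w_k^m+C\sum_{j\ge k+2}\delta_j=o(w_k^m).
$$
The part of $O_k$ on which this group is exceptional fills all but a fraction $O(w_k^r)$ of it. There $F_k\le w_k^{-D}e^{-L_k}\to0$, by (8). So the average of $F_\infty$ over this part tends to zero. By (15), the remaining part has $F_\infty$-mass at least $w_k^m$ for large $k$, while its measure is $O(w_k^{m+r})$. Thus $\operatorname{ess\,inf}F_\infty=0$ and $\operatorname{ess\,sup}F_\infty=\infty$.

Take $r=m$. Let $\mathbf Y$ have density $f_\infty$, and let $X$ be uniform and independent of $\mathbf Y$. Let the model consist of $\mathscr T$ and the singleton corresponding to $X$. Then $d=2m+2=24q+14$ and, by Lemma 1, $\varphi^*=\log f_\infty^\dagger$. This completes the proof of Theorem 2. □

## 5. Proof of Theorem 3

The finite stages of the construction show that the map $f\mapsto f^\dagger$ can fail to have any prescribed Hölder exponent.

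**LEMMA 8.** *Let $p>0$ and $0<\alpha<1$. There are a hierarchical collection $\mathscr T$ on $N_0$ variables and a number $B_0$ with the following property. For every sufficiently small $\varepsilon>0$ there are a density $f_\varepsilon\ge1/4$ with $\|f_\varepsilon\|_{(p)}\le B_0$, and a function $z$ with $|z|\le1$, $\int z=0$ and $\|z\|_{(p)}\le\varepsilon^{-\alpha}$, such that $F=f_\varepsilon^\dagger$ and $F'=(f_\varepsilon+\varepsilon z)^\dagger$ satisfy*
$$
\|\log F'-\log F\|_1\ge\varepsilon^\alpha,\qquad \int\big(\sqrt{F'}-\sqrt F\big)^2\ge\varepsilon^{1+\alpha}.
$$

PROOF. Use the construction of Section 4 with $r$ so large that $2m/(r-1)<\alpha$. Let $k$ be the least index with $w_k^{r-1}\le\varepsilon$. For small $\varepsilon$ we have $w_k=w_{k-1}^2>\varepsilon^{2/(r-1)}$. Set $f_\varepsilon=f_k$ and $z=V_{k1}(y_{[k],1})$.

Lemma 7 gives the required bounds on $f_\varepsilon$. The function $z$ is a sum of bounded face functions, $|z|\le1$, $\int z=0$, and $\|z\|_{(p)}\le Cw_k^{-2q}\le\varepsilon^{-\alpha}$. The number $v=\int z^2$ is a fixed positive multiple of $w_k^m$. By (4), (8) and (15),
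$$
\int F|z|\le Cw_k^{m+r}+Cw_k^{-D}e^{-L_k}\le C\varepsilon w_k^{m+1}\le\varepsilon v/10 .
$$
Since projections preserve face marginals, $\int F'z=\int Fz+\varepsilon v$. Hence $\int F'|z|\ge9\varepsilon v/10$. By the triangle inequality in $L_2$ with weight $|z|$,
$$
\int\big(\sqrt{F'}-\sqrt F\big)^2\ge\big(\sqrt{9/10}-\sqrt{1/10}\big)^2\varepsilon v=\tfrac25\varepsilon v .
$$
By the first inequality in (3), the left side is at most $\varepsilon\|\log F'-\log F\|_1$. Both conclusions follow, because $2v/5\ge\varepsilon^\alpha$ for small $\varepsilon$. □

Apply Lemma 8 with $\alpha=\delta^2/10$, so that $\alpha/(1-\alpha)\le\delta^2/9$. Let $d_0$ be the largest size of a face of $\mathscr T$. Choose $M\ge N_0$ so large that
$$
\frac{1/2+\delta^2/9}{2p+M}<\frac{1/2+\delta}{2p+M+d_0}. \tag{22}
$$
Adjoin independent uniform responses, as singleton faces, to bring the number of responses to $N=\lceil2M/\delta\rceil$. By Lemma 1, this does not affect the projections. Let $\mathscr S_0$ consist of all unions of a set of covariates with a face. Then
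$$
d=M+d_0\le\delta(M+N),\qquad 2p+M+N\le\frac4\delta(2p+M). \tag{23}
$$

Set $J=\lceil n^{1/(2p+M)}\rceil$ and $\varepsilon=J^{-p/(1-\alpha)}$. Let $u:\mathbb R^M\to[0,1]$ be smooth, supported in $(0,1)^M$, and equal to 1 on $[1/4,3/4]^M$. For each array $\vartheta$ of zeros and ones indexed by $\mathbf l\in\{0,\dots,J-1\}^M$, set
$$
f^\vartheta(\mathbf x,\mathbf y)=f_\varepsilon(\mathbf y)+\varepsilon z(\mathbf y)\sum_{\mathbf l}\vartheta_{\mathbf l}\,u(J\mathbf x-\mathbf l).
$$
Since $\varepsilon J^p\|z\|_{(p)}\le1$, these densities belong to a fixed class $\mathscr F(p,B)$ for large $n$. Under each of them $\mathbf X$ is uniform.

Every maximal member of $\mathscr S_0$ contains all the covariates. By the uniqueness in Lemma 1, $f^*(\cdot\mid\mathbf x)$ is therefore the projection of $f^\vartheta(\mathbf x,\cdot)$ for almost every $\mathbf x$. In particular, on the cube
$$
U_{\mathbf l}=J^{-1}\big(\mathbf l+[1/4,3/4]^M\big),
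$$
it equals $F$ if $\vartheta_{\mathbf l}=0$ and $F'$ if $\vartheta_{\mathbf l}=1$.

We finish by the method of Assouad (1983). If two arrays differ in one entry, the chi-squared divergence between the corresponding densities is at most $8\varepsilon^2J^{-M}=o(1/n)$. So the total variation distance between the distributions of the two samples tends to zero. Consequently, when $\vartheta$ is uniformly distributed, any estimate of $\vartheta$ has an expected proportion of wrong entries at least $1/2-o(1)$. This proportion is then at least $1/4$ with probability at least $1/3-o(1)$, uniformly over estimates.

Given $\hat\varphi$, estimate $\vartheta_{\mathbf l}$ according to whether $\hat\varphi$ is closer to $\log F$ or to $\log F'$ in $L_1(U_{\mathbf l}\times[0,1]^N)$. By Lemma 8, each wrong entry contributes at least $(2J)^{-M}\varepsilon^\alpha/2$ to $\|\hat\varphi-\varphi^*\|_1$. Thus, for large $n$ and some $\vartheta$, with probability at least $1/4$,
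$$
\|\hat\varphi-\varphi^*\|_1\ge2^{-M-3}\varepsilon^\alpha\ge C^{-1}n^{-(\delta^2/9)p/(2p+M)} .
$$
Together with (23), this proves (1).

Given $\hat f$, make the same comparison in Hellinger distance. Each wrong entry contributes at least $(2J)^{-M}\varepsilon^{1+\alpha}/4$ to $\rho^2(\hat f,f^*)$. Thus, for large $n$ and some $\vartheta$, with probability at least $1/4$,
$$
\rho(\hat f,f^*)\ge C^{-1}\varepsilon^{(1+\alpha)/2}\ge C^{-1}n^{-(1/2+\delta^2/9)p/(2p+M)} .
$$
Together with (22), this proves (2) and completes the proof of Theorem 3. □
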